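# Converse theorems for restarted Krylov subspace methods for Stieltjes functions of matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence of the restarted Arnoldi method for $f(A)b$, with $f$ a Stieltjes function, is usually deduced from the convergence of a family of shifted linear systems. We ask whether this deduction can be reversed, or whether the errors of these systems can cancel. Let $A$ be positive real, and consider the standard or the harmonic Arnoldi method with any fixed restart length, in exact arithmetic. We prove that the asymptotic convergence factor for $f(A)b$ equals that of a single linear system, the one shifted to the rightmost singularity of $f$. No asymptotic regularity of the Ritz values is assumed. The theorem extends to complex measures, so that $A^{-1}b$, $A^{\pm1/2}b$, $\log(A)b$ and $\exp(-A^{1/2})b$ all have the same factor. For Stieltjes functions, the backward error is at most $\sqrt2$ times the residual norm of that system. If moreover the data are real or Hermitian, the usual integral error bound is sharp in every cycle up to a factor of order $\sqrt{\log\kappa}$, where $\kappa$ is a condition number of $A$. For complex data no lower bound holds in every cycle: the standard method can be exact throughout arbitrarily long runs of cycles and still diverge.

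**Key words.** matrix functions, restarted Arnoldi method, Stieltjes functions, shifted linear systems, lower error bounds, backward error

**AMS subject classifications.** 65F60, 65F10, 30E10, 41A27

## 1. Introduction

Given $A\in\mathbb C^{n\times n}$ and $b\in\mathbb C^n$, a run of $m$ Arnoldi steps produces an orthonormal basis $V_m=[v_1,\dots,v_m]$ of the Krylov subspace $\mathcal K_m(A,b)$ and a Hessenberg matrix $H_m=[h_{ij}]$ with

$$AV_m=V_mH_m+h_{m+1,m}v_{m+1}\hat e_m^T. \tag{1.1}$$

The vector $\|b\|V_mf(H_m)\hat e_1$ approximates $f(A)b$. Here and below $\|\cdot\|$ is the Euclidean norm. To limit storage, one keeps $m$ fixed and approximates the remaining error in a new cycle of $m$ steps [7]. We write $f^{(k)}$ for the result of $k$ cycles.

Frommer, Güttel and Schweitzer [10] analyzed this method for Stieltjes functions

$$f(z)=\int_0^\infty\frac{d\mu(t)}{z+t},\qquad \mu\ge0,\quad 0<\int_0^\infty\frac{d\mu(t)}{1+t}<\infty. \tag{1.2}$$

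They proved convergence for Hermitian positive definite $A$. For positive real $A$, meaning that $A+A^H$ is positive definite, they proved convergence of a variant that uses harmonic Ritz values. Both proofs start, in a suitable norm, from

$$\|f(A)b-f^{(k)}\|=\Big\|\int e^{(k)}(t)\,d\mu(t)\Big\|\le\int\|e^{(k)}(t)\|\,d\mu(t), \tag{1.3}$$

where $e^{(k)}(t)$ is the error of the same method for $(A+tI)x=b$. Let $r^{(k)}(t)=(A+tI)e^{(k)}(t)$ be the residual, and let $t_0=\min\operatorname{supp}\mu$. The conclusion in [10, section 6] is that $f^{(k)}$ converges at least as fast as the iteration for a linear system.

Our question is whether it can converge faster. In particular, can the integration in (1.3) conceal the divergence of the linear systems? For general matrices it can.

**Example 1.1.** We take the matrices of [10, Example 1.1 and (7.1)] and allow a complex diagonal. Let $n>m$ be odd, let $S$ be the cyclic shift $\hat e_j\mapsto\hat e_{j+1}$, and put

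$$A=\xi I+S,\qquad b=\hat e_1,\qquad \xi\in\mathbb C. \tag{1.4}$$

Every Arnoldi vector is a canonical unit vector and every Ritz value equals $\xi$. Thus $f^{(k)}$ comes from the Taylor polynomial of $f$ at $\xi$ of degree $km-1$, and $\|r^{(k)}(t)\|=|\xi+t|^{-km}$.

Choose $\xi=-1+iy$ with $\cos(\pi/(2n))<y<1$. The field of values of $A$ then lies in the upper half-plane. The residuals grow exponentially for all $t$ near $1$, and so does the right-hand side of (1.3) for $f(z)=z^{-1/2}$. Nevertheless $f^{(k)}\to A^{-1/2}b$ geometrically, because the Taylor series has radius $|\xi|>1$. For $f(z)=z^{-1}+(z+1)^{-1}$, which has the same $t_0=0$, the method diverges.

We show that positive real matrices do not admit such behavior. Our main result, Theorem 5.3, states that for these matrices, for both methods and for every fixed restart length,

$$\limsup_{k\to\infty}\|f(A)b-f^{(k)}\|^{1/k}=\limsup_{k\to\infty}\|r^{(k)}(t_0)\|^{1/k}. \tag{1.5}$$

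The identity holds whether the method converges or diverges, and it does not require $\mu$ to be positive. We say that $f$ is *of Stieltjes type* if

$$f(z)=p_1(z)+p_2(z)\int_0^\infty\frac{d\nu(t)}{z+t},\qquad\int_0^\infty\frac{d|\nu|(t)}{1+t}<\infty, \tag{1.6}$$

with polynomials $p_1,p_2$ and a locally finite complex measure $\nu$ such that $d\mu(t):=p_2(-t)\,d\nu(t)$ is not zero. Again $t_0=\min\operatorname{supp}\mu$. Examples with $t_0=0$ are $z^{-1}$, $z^{\pm\alpha}$ for $0<\alpha<1$,

$$\log z=(z-1)\int_0^\infty\frac{dt}{(1+t)(z+t)},\qquad e^{-\sqrt z}=1-z\int_0^\infty\frac{\sin\sqrt t}{\pi t}\,\frac{dt}{z+t}.$$

Geometric convergence for any one of these functions therefore implies geometric convergence, with the same factor, for all of them.

The convergence theorems in [7, 10, 12] give sufficient conditions and upper bounds; see also the survey [3]. Upper bounds in terms of one linear system appear in [8] for the Hermitian sign function, in [5] for more general functions of Hermitian matrices, and in [1] for the non-Hermitian square root. Two-sided a posteriori bounds for Stieltjes functions are derived in [11] for Hermitian positive definite $A$.

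The classical route to an identity like (1.5) is Walsh's theory of interpolation [17], which needs a limit distribution of the nodes. For Hermitian $A$ the Ritz values are asymptotically two-periodic. This was exploited in [2] for $m=1$, and it has recently been established for all $m$ [6]. We know of no such result for non-Hermitian matrices. Our proof uses only the location of the nodes and the orthogonality within each cycle.

Section 2 collects the required error representations. Section 3 gives the backward error bound, and section 4 reverses (1.3) for real or Hermitian data. The main theorem is proved in section 5. In section 6 we construct a divergent iteration with long runs of exact cycles, which shows the limits of any converse for complex data. Section 7 closes with asymptotically exact error bounds and two examples.

## 2. Restarted Arnoldi approximations and shifted linear systems

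We describe both methods by their interpolation properties; see [7] and [10, sections 3 and 6]. Let $\theta_1,\dots,\theta_{km}$ be the nodes of the first $k$ cycles and put

$$P_k(z)=\prod_{j=1}^{km}(z-\theta_j),\qquad P_0=1.$$

The next $m$ nodes are the Ritz values (*standard method*) or the harmonic Ritz values (*harmonic method*) of $A$ with respect to $\mathcal K=\mathcal K_m(A,P_k(A)b)$. Equivalently, $P_{k+1}(A)b$ is orthogonal to $\mathcal K$ or to $A\mathcal K$, respectively. The approximation is $f^{(k)}=q_k(A)b$, where $q_k$ has degree less than $km$ and interpolates $f$ at $\theta_1,\dots,\theta_{km}$ in the Hermite sense.

For $f(z)=(z+t)^{-1}$ these methods are restarted FOM and the restarted shifted GMRES method of [9], and

$$r^{(k)}(t)=\frac{P_k(A)b}{P_k(-t)}. \tag{2.1}$$

If some Krylov subspace is invariant, the method terminates with the exact result for every $f$. We exclude this case in all statements about $k\to\infty$. We call the data *real or Hermitian* if $A$ and $b$ are real or if $A=A^H$. Then $P_k$ has real coefficients.

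For positive real $A$ we write

$$\delta=\lambda_{\min}\big(\tfrac12(A+A^H)\big)>0,\qquad\kappa=\|A\|/\delta,$$

so that $\|(A+tI)^{-1}\|\le(\delta+t)^{-1}$ for $t\ge0$. A Ritz value has the form $x^HAx$ with $\|x\|=1$. A harmonic Ritz value has the form $(\|Ax\|^2/|x^HAx|^2)\,x^HAx$. Hence all nodes, and the field of values of $A$, lie in

$$K=\{z:\ \operatorname{Re}z\ge\delta,\ |z|\le\|A\|^2/\delta\}.$$

Define

$$\eta_N(t)=\prod_{j=1}^N\frac{\theta_j+t_0}{\theta_j+t},\qquad M_N=\int\eta_N(t)\,d\mu(t).$$

Then $r^{(k)}(t)=\eta_{km}(t)\,r^{(k)}(t_0)$. With $\rho=\min_{\theta\in K}\operatorname{Re}\,(\theta+t_0)^{-1}>0$ we have, as in [10, Lemma 6.3],

$$|\eta_N(t)|\le\big(1+\rho(t-t_0)\big)^{-N},\qquad t\ge t_0. \tag{2.2}$$

**Lemma 2.1.** *Let $A$ be positive real and $f$ of Stieltjes type. There is $N_0=N_0(f)$, equal to $1$ for Stieltjes functions, such that for $N=km\ge N_0$*

$$f(A)b-f^{(k)}=\int\eta_N(t)(A+tI)^{-1}\,d\mu(t)\;r^{(k)}(t_0) \tag{2.3}$$

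*and $f^{(k+1)}-f^{(k)}=g_k(A)\,r^{(k)}(t_0)$, where*

$$g_k(z)=\sum_{j=1}^m\frac{M_{N+j}}{\theta_{N+j}+t_0}\prod_{l=1}^{j-1}\frac{\theta_{N+l}-z}{\theta_{N+l}+t_0}. \tag{2.4}$$

*Proof.* The functions $p_2(z)/(z+t)$ and $p_2(-t)/(z+t)$ differ by a polynomial in $z$ of degree less than $\deg p_2$. For large $N$, neither this polynomial nor $p_1$ affects the interpolation error or the divided differences of order at least $N$. The interpolation error of $(z+t)^{-1}$ is $P_k(z)/(P_k(-t)(z+t))$, which gives (2.3). Its divided difference at $\theta_1,\dots,\theta_j$ is $(-1)^{j-1}\prod_{l\le j}(\theta_l+t)^{-1}$. Integrating and inserting the result into the Newton form of $q_{k+1}-q_k$ gives (2.4). ∎

The next lemma will supply extremal examples.

**Lemma 2.2.** *Let $\Lambda$ be diagonal and positive real, let $u\neq0$, and let $\xi_1,\dots,\xi_m\notin\operatorname{spec}(\Lambda)$ be distinct points of the open right half-plane. Put $w(z)=\prod_j(z-\xi_j)$ and*

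$$A=\operatorname{diag}(\Lambda,\xi_1,\dots,\xi_m),\qquad b_\varepsilon=\big(\varepsilon\,w(\Lambda)^{-1}u,\,1,\dots,1\big).$$

*For both methods, $P_1\to w$ and $\varepsilon^{-1}P_1(A)b_\varepsilon\to(u,0)$ as $\varepsilon\to0$.*

*Proof.* Both $\mathcal K_m(A,b_\varepsilon)$ and $A\mathcal K_m(A,b_\varepsilon)$ tend to the invariant subspace $\mathcal U$ spanned by the last $m$ unit vectors. So the nodes tend to the $\xi_j$, and the first block of $\varepsilon^{-1}P_1(A)b_\varepsilon$ tends to $u$. This vector is orthogonal to a subspace that tends to $\mathcal U$, so its second block tends to zero. ∎

## 3. A backward error bound

We first put the known direction of the comparison into a form whose constant depends on neither $A$ nor $f$. For the inverse square root of a Hermitian matrix, without restarts, the following is essentially the sign function bound of [8].

**Theorem 3.1.** *Let $A$ be positive real and $f$ a Stieltjes function. For both methods and all $m,k\ge1$,*

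$$f^{(k)}=f(A)(b+\Delta b)\qquad\text{with}\qquad\|\Delta b\|\le\sqrt2\,\|r^{(k)}(t_0)\|.$$

*For real or Hermitian data, $\sqrt2$ can be replaced by $1$. Neither constant can be lowered uniformly in $A$, $b$, $f$ and $m$.*

*Proof.* Put $E(z)=\int\eta_{km}(t)(z+t)^{-1}d\mu(t)$. Since $\operatorname{Re}f>0$ in the right half-plane, $f(A)$ is nonsingular, and (2.3) gives $\Delta b=-(E/f)(A)\,r^{(k)}(t_0)$.

Fix $z$ with $\operatorname{Re}z>0$. The numbers $(z+t)^{-1}$, $t\ge0$, lie in one closed quadrant. As $|\eta_{km}|\le1$ on the support of $\mu$,

$$|E(z)|\le\operatorname{Re}f(z)+|\operatorname{Im}f(z)|\le\sqrt2\,|f(z)|.$$

For real or Hermitian data we have $0<\eta_{km}\le1$ there. Then $|\operatorname{Re}E|\le\operatorname{Re}f$ and $|\operatorname{Im}E|\le|\operatorname{Im}f|$, so $|E|\le|f|$. Both bounds now follow from von Neumann's inequality [13], which states that $\|g(A)\|\le\sup_{\operatorname{Re}z>0}|g(z)|$ for positive real $A$ and $g$ holomorphic in the right half-plane.

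The constant $1$ is attained by $f(z)=(z+t_0)^{-1}$. For $\sqrt2$, take $k=1$ and $f(z)=s/z+1/(z+1)$ with $s>0$. By Lemma 2.2 with $\Lambda=(\lambda)$, the ratio $\|\Delta b\|/\|r^{(1)}(0)\|$ comes arbitrarily close to $|E(\lambda)/f(\lambda)|$, with $\lambda$ and the nodes prescribed in the right half-plane. Let $\lambda\to is$, and let all nodes tend to $2m/(i\pi)$. Then let $s\to0$. The ratio tends to

$$\frac{\big|-i+(1+i\pi/(2m))^{-m}\big|}{|1-i|},$$

and this tends to $\sqrt2$ as $m\to\infty$. ∎

## 4. Lower bounds for real or Hermitian data

For such data the scalars $\eta_{km}(t)$ in (2.3) are positive. Any cancellation must then come from the directions of the vectors $(A+tI)^{-1}r^{(k)}(t_0)$. These directions turn out to form acute angles with each other.

**Lemma 4.1.** *Let $A$ be positive real, $r\ne0$ and $u(t)=(A+tI)^{-1}r$. For $0\le s\le t$,*

$$c(s,t):=\frac{\operatorname{Re}\,u(s)^Hu(t)}{\|u(s)\|\,\|u(t)\|}\ge\sqrt{\frac{s+\delta}{t+\delta}}.$$

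*If $s\ge\|A\|-\delta$, then also $c(s,t)\ge1/\sqrt2$.*

*Proof.* Scale $r$ so that $y=(A+sI)^{-1}(A+tI)^{-1}r$ is a unit vector. Then $u(s)=(A+tI)y$ and $u(t)=(A+sI)y$. Choose $\zeta=\zeta_1+i\zeta_2$ with $\zeta_1=\operatorname{Re}y^HAy$, $\zeta_2\ge0$ and $|\zeta|=\|Ay\|$. Expanding the inner products gives $c(s,t)=\cos\varphi$, where

$$\varphi=\arg(\zeta+s)-\arg(\zeta+t)\in[0,\pi/2).$$

With $s'=s+\zeta_1$ and $t'=t+\zeta_1$,

$$\tan\varphi=\frac{\zeta_2(t'-s')}{s't'+\zeta_2^2}\le\frac{t'-s'}{2\sqrt{s't'}},\qquad\text{so}\qquad\cos\varphi\ge\frac{2\sqrt{s't'}}{s'+t'}\ge\sqrt{\frac{s'}{t'}}.$$

The first claim follows from $\zeta_1\ge\delta$. If $s\ge\|A\|-\delta$, then $s'\ge\|A\|\ge\zeta_2$, and hence $\varphi\le\pi/4$. ∎

**Theorem 4.2.** *Let $A$ be positive real, let the data be real or Hermitian, and let $f$ be a Stieltjes function. For both methods and all $m,k\ge1$,*

$$\int\|e^{(k)}(t)\|\,d\mu(t)\le\Big(1+\sqrt2+\tfrac14\ln\kappa\Big)^{1/2}\,\|f(A)b-f^{(k)}\|. \tag{4.1}$$

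*The order $\sqrt{\ln\kappa}$ is best possible for every $m$.*

*Proof.* Let $d\tau(t)=\|e^{(k)}(t)\|\,d\mu(t)$. Since $\eta_{km}>0$,

$$\|f(A)b-f^{(k)}\|^2=\iint c(s,t)\,d\tau(s)\,d\tau(t).$$

Let $\tau_1$ and $\tau_2$ be the masses that $\tau$ gives to $I_1=[0,\|A\|-\delta)$ and $I_2=[\|A\|-\delta,\infty)$. By Lemma 4.1 the mixed terms are nonnegative, and $I_2\times I_2$ contributes at least $\tau_2^2/\sqrt2$.

On $I_1$ substitute $x=\ln(1+t/\delta)\in[0,\ell]$, where $\ell=\ln\kappa$. Then $c$ is bounded below by the positive definite kernel $e^{-|x-x'|/2}$. Let $\omega$ be the measure $dx/4$ on $[0,\ell]$, augmented by a mass $1/2$ at each endpoint. It has total mass $1+\ell/4$, and direct integration gives

$$\int e^{-|x-x'|/2}\,d\omega(x')=1\qquad(0\le x\le\ell).$$

The Cauchy–Schwarz inequality for this kernel, applied to $\omega$ and the image of $\tau|_{I_1}$, shows that $I_1\times I_1$ contributes at least $\tau_1^2/(1+\ell/4)$. Thus

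$$\|f(A)b-f^{(k)}\|^2\ge\frac{\tau_1^2}{1+\ell/4}+\frac{\tau_2^2}{\sqrt2}\ge\frac{(\tau_1+\tau_2)^2}{1+\sqrt2+\ell/4},$$

which is (4.1).

For the last claim use Lemma 2.2 with $\Lambda=\operatorname{diag}(4^j)_{j=1}^J$, $u=(2^j)_{j=1}^J$ and $\xi_1,\dots,\xi_m\in(1,2)$. Then $4^J/2\le\kappa\le4^J$. Give $\mu$ the mass $2^l|w(-4^l)|$ at $t=4^l$, for $l=1,\dots,J$. After division by $\varepsilon$, the integral in (4.1) with $k=1$ has a limit of at least $J/2$. The limiting error has $J$ nonzero components, of moduli $\sum_l2^{j+l}/(4^j+4^l)\le3$. The ratio is therefore at least $\sqrt J/6$. ∎

The factor in (4.1) is below $3$ whenever $\kappa\le10^{11}$. Replacing $r$ by $Ar$ or $A^{1/2}r$ in Lemma 4.1 gives (4.1) in the two energy norms used in [10].

If the constant is allowed to depend on $A$ in an unspecified way, real matrices need not be positive real.

**Theorem 4.3.** *Let $A$ and $b$ be real and let $f$ be a Stieltjes function. Suppose that all nodes exist and that no node and no eigenvalue of $A$ lies in $(-\infty,0]$. Then there is $C$, depending only on $A$, with*

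$$C^{-1}J_k\le\|f(A)b-f^{(k)}\|\le CJ_k,\qquad J_k=\int\frac{\|r^{(k)}(t)\|}{1+t}\,d\mu(t).$$

*In particular, the method converges if and only if $J_k\to0$.*

*Proof.* The polynomial $P_k(-t)$ has constant sign for $t\ge0$. By (2.1) and the equality in (1.3), the error is $J_kGv$ with a unit vector $v$ and a matrix $G$ in the convex hull of

$$\{(1+t)(A+tI)^{-1}:t\ge0\}\cup\{I\}.$$

This convex hull is compact. Each eigenvalue of one of its elements is a convex combination of $1$ and numbers $(1+t)/(\lambda+t)$, for a fixed $\lambda\in\operatorname{spec}(A)$. These numbers are nonzero and lie in the sector spanned by $1$ and $1/\lambda$, whose angle is less than $\pi$. So all elements are nonsingular, and compactness bounds $\|G\|$ and $\|G^{-1}\|$. ∎

## 5. The convergence factor for positive real matrices

For complex data, or for a measure that is not positive, the integrand of $M_N$ oscillates and $M_N$ may vanish. We proceed in two steps. First, small updates force all $m$ numbers $M_j$ of a cycle to be small. Second, a long run of consecutive $M_j$ cannot be exponentially small. In this section $r^{(k)}$ stands for $r^{(k)}(t_0)$.

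**Lemma 5.1.** *Let $A$ be positive real and $f$ of Stieltjes type. For both methods, $\|r^{(k+1)}\|\le\kappa^m\|r^{(k)}\|$. Moreover, there is $c>0$, depending only on $m$, $\delta$, $\|A\|$ and $t_0$, such that for $km\ge N_0$*

$$\|f^{(k+1)}-f^{(k)}\|\ge c\,\|r^{(k+1)}\|\max_{1\le j\le m}|M_{km+j}|.$$

*Proof.* Consider the decomposition (1.1) of cycle $k+1$, with $v_1=r^{(k)}/\|r^{(k)}\|$. Let $\chi_j$ be the monic characteristic polynomial of $H_j$, with $\chi_0=1$. Then

$$\chi_j(A)v_1=\gamma_jv_{j+1},\qquad\gamma_j=h_{21}\cdots h_{j+1,j},\qquad\gamma_m\le\|A\|^{m-j}\gamma_j,$$

where $\gamma_0=1$. The zeros of the $\chi_j$ lie in $K$.

For the shift $0$, a cycle of FOM multiplies the residual norm by $\gamma_m/|\chi_m(0)|\le\gamma_m\delta^{-m}$. The factor for GMRES is no larger. Passing to the shift $t_0$ multiplies either factor by $m$ numbers $|\theta/(\theta+t_0)|\le1$. Hence

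$$\|r^{(k+1)}\|\le\gamma_m\delta^{-m}\|r^{(k)}\|\le\kappa^m\|r^{(k)}\|. \tag{5.1}$$

Now expand the polynomial (2.4) as $g_k=\sum_{j<m}a_j\chi_j$. By orthogonality and (5.1), for each $j<m$,

$$\|g_k(A)r^{(k)}\|\ge|a_j|\,\gamma_j\|r^{(k)}\|\ge|a_j|\,\delta^m\|A\|^{j-m}\|r^{(k+1)}\|.$$

By (2.4), each $M_{km+j}$ is, up to sign, a divided difference of $g_k$ at points of $K$ times at most $m$ factors $\theta+t_0$. The $\chi_j$ have uniformly bounded coefficients. Therefore $\max_j|M_{km+j}|\le C\max_j|a_j|$, with $C$ depending only on $m$, $K$ and $t_0$. ∎

The next lemma is the core of the argument. When all nodes coincide it is a statement about Taylor coefficients, in the spirit of the classical gap theorems. The last step of its proof is a standard argument about bounded holomorphic functions in a half-plane; see [4] for both topics. Its main feature is that the nodes are arbitrary.

**Lemma 5.2.** *Let $K$ be a compact subset of the open right half-plane, let $\mu$ belong to a function of Stieltjes type, and let $0<\varepsilon<1$. For all sufficiently large $N$ and all $\theta_1,\dots,\theta_N\in K$,*

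$$\max_{(1-\varepsilon)N\le j\le N}|M_j|\ge e^{-\varepsilon N}. \tag{5.2}$$

*Proof.* After translating $\mu$ and $K$ we may assume $t_0=0$. Put

$$a=\max_{\theta\in K}|\theta|^{-1},\qquad\Theta=\max_{\theta\in K}|\theta|,\qquad Q=\max(1,7/\rho),$$

with $\rho$ as in (2.2). Fix $\beta>0$ such that

$$\beta<\varepsilon,\qquad4Q\beta<1,\qquad\beta\ln(8\Theta+3)<\varepsilon/2,$$

and let $d=\lceil\beta N\rceil$. We will bound the Laplace transform $L(\sigma)=\int e^{-\sigma t}d\mu(t)$ for $\sigma\in[aN,3aN]$ in terms of $M_{N-d},\dots,M_N$. All constants below are independent of $N$, $\sigma$ and the nodes.

*Step 1: a polynomial of low degree.* The entire function

$$G(t)=e^{-\sigma t}\prod_{j=1}^N(1+t/\theta_j)$$

satisfies $\eta_N(t)G(t)=e^{-\sigma t}$ and

$$|G(t)|\le\exp(aN|t|-\sigma\operatorname{Re}t)\le\exp\big(\sigma(|t|-\operatorname{Re}t)\big).$$

In particular $|G|\le1$ on $[0,1]$. Let $s=\min(1,\beta/(6a))$. In the ellipse $|t|+|1-t|\le\cosh s$ we have $|t|-\operatorname{Re}t\le\cosh s-1\le s^2$. There $|G|\le e^{3aNs^2}\le e^{\beta sN/2}$.

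By Bernstein's theorem [16, Theorem 8.2], a function that is holomorphic and bounded by $B$ in this ellipse can be approximated on $[0,1]$ within $2Be^{-ds}/(e^s-1)$ by a polynomial of degree at most $d$. So there is such a polynomial $p$ with

$$\max_{[0,1]}|G-p|\le\frac{2e^{-\beta sN/2}}{e^s-1}. \tag{5.3}$$

For large $N$ we have $|p|\le2$ on $[0,1]$. Bernstein's growth estimate $|p(t)|\le2|x+\sqrt{x^2-1}|^d$, with $x=2t-1$ and the branch of larger modulus, then gives

$$|p(t)|\le2(4|t|+3)^d\qquad(t\in\mathbb C). \tag{5.4}$$

*Step 2: comparison with the Laplace transform.* For $t\ge1$ we have $4t+3\le1+Q\rho t\le(1+\rho t)^Q$. Also $Qd\le N/2$ for large $N$. By (2.2) and (5.4),

$$|\eta_N(t)p(t)|\le2(1+\rho t)^{-N/2}\qquad(t\ge1).$$

The measure $|\mu|$ has polynomial growth. So the integrals of $\eta_Np$ and of $e^{-\sigma t}$ over $(1,\infty)$ are exponentially small in $N$. On $[0,1]$ we use (5.3) and $|\eta_N|\le1$. Together these give, for some $c>0$,

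$$\Big|L(\sigma)-\int\eta_Np\,d\mu\Big|\le Ce^{-cN}. \tag{5.5}$$

*Step 3: removing the last nodes.* Write $p$ in Newton form at $-\theta_N,-\theta_{N-1},\dots$, that is,

$$p(t)=\sum_{j=0}^dc_j\prod_{l=0}^{j-1}(t+\theta_{N-l}).$$

Each product cancels the last $j$ denominators of $\eta_N$, so

$$\int\eta_Np\,d\mu=\sum_{j=0}^dc_j\,\theta_N\cdots\theta_{N-j+1}\,M_{N-j}.$$

Cauchy's formula for divided differences on the circle $|t|=2\Theta$, together with (5.4), gives $|c_j|\le4(8\Theta+3)^d\,\Theta^{-j}$. With (5.5) we obtain

$$|L(\sigma)|\le Ce^{-cN}+4(d+1)(8\Theta+3)^d\max_{N-d\le j\le N}|M_j|.$$

Suppose that (5.2) fails for arbitrarily large $N$, with nodes that may depend on $N$. By the choice of $\beta$ there is then $c'>0$ such that, for infinitely many $N$,

$$|L(\sigma)|\le e^{-c'N}\qquad(aN\le\sigma\le3aN). \tag{5.6}$$

The nodes no longer appear in this statement.

*Step 4: the support of $\mu$.* Let $F(\sigma)=L(\sigma+1)/(1+\int e^{-t}d|\mu|)$. This function is holomorphic and bounded by $1$ for $\operatorname{Re}\sigma>0$. For the large $N$ in (5.6) it is bounded by $e^{-c'N}$ on $[aN,2aN]$.

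Let $\omega$ be the harmonic measure of $[1,2]$ in $\{\operatorname{Re}\sigma>0\}\setminus[1,2]$. It is positive and vanishes on the imaginary axis. Odd reflection and Poisson's formula give $c''>0$ such that $\omega(\sigma)\ge c''\operatorname{Re}\sigma$ for $|\sigma|\le1/2$, $\operatorname{Re}\sigma>0$. Fix $\sigma$ in the right half-plane and take $N\ge2|\sigma|/a$ from (5.6). The two-constants theorem [14, section 4.3] yields

$$\ln|F(\sigma)|\le-c'N\,\omega\big(\sigma/(aN)\big)\le-T\operatorname{Re}\sigma,\qquad T=c'c''/a>0.$$

Thus $e^{T\sigma}L(\sigma+1)/(\sigma+1)$ belongs to the Hardy space $H^2$ of the right half-plane. By the Paley–Wiener theorem [15, Theorem 19.2], it is the Laplace transform of a function in $L^2(0,\infty)$.

On the other hand, $L(\sigma+1)/(\sigma+1)$ is the Laplace transform of $x\mapsto e^{-x}\mu([0,x])$. This function must therefore vanish almost everywhere on $(0,T)$. By right continuity, $\mu([0,x])=0$ for all $0\le x<T$. This contradicts $0\in\operatorname{supp}\mu$. ∎

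We can now prove the main result.

**Theorem 5.3.** *Let $A$ be positive real, let $f$ be of Stieltjes type, and apply the standard or the harmonic method with a fixed restart length $m\ge1$. Let $0<\varepsilon<1$. Then for all $k\ge k_0$,*

$$\|f(A)b-f^{(k)}\|\le C\,\|r^{(k)}(t_0)\| \tag{5.7}$$

*and*

$$\max_{(1-\varepsilon)k\le l\le k}\|f(A)b-f^{(l)}\|\ge e^{-\varepsilon k}\,\|r^{(k)}(t_0)\|. \tag{5.8}$$

*Here $C$ and $k_0$ depend only on $f$, $m$, $\delta$, $\|A\|$ and $\varepsilon$. Consequently,*

$$\limsup_{k\to\infty}\|f(A)b-f^{(k)}\|^{1/k}=R(t_0),\qquad\text{where}\quad R(t):=\limsup_{k\to\infty}\|r^{(k)}(t)\|^{1/k}. \tag{5.9}$$

*Proof.* The bound (5.7) follows from (2.2), (2.3) and the polynomial growth of $|\mu|$.

For (5.8), choose $\varepsilon'>0$ with $\varepsilon'm(1+\ln\kappa)<\varepsilon$. Lemma 5.2 with $N=km$ gives an index $j\in[(1-\varepsilon')km,\,km]$ with $|M_j|\ge e^{-\varepsilon'km}$. This index belongs to the cycle $l=\lceil j/m\rceil\in[(1-\varepsilon')k,\,k]$. The two parts of Lemma 5.1 give

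$$\|f^{(l)}-f^{(l-1)}\|\ge c\,e^{-\varepsilon'km}\|r^{(l)}\|\ge c\,e^{-\varepsilon'km}\kappa^{-\varepsilon'km}\|r^{(k)}\|.$$

At least one of $f^{(l)}$ and $f^{(l-1)}$ has an error of at least half this size. For large $k$ we have $l-1\ge(1-\varepsilon)k$, and (5.8) follows.

By (5.7), the left-hand side of (5.9) is at most $R(t_0)$, which is finite by Lemma 5.1. Let $q$ be any number larger than the left-hand side. Then (5.8) gives $R(t_0)\le e^\varepsilon\max(q,q^{1-\varepsilon})$ for every $\varepsilon$. Hence $R(t_0)\le q$. ∎

A restarted Arnoldi process therefore has an abscissa of convergence, much as a Dirichlet series does.

**Corollary 5.4.** *Fix a positive real $A$, a vector $b$, a restart length and one of the two methods.*

(i) *There is $t_*\in[0,\infty)$ with the following property. For every $f$ of Stieltjes type, the errors decay geometrically if $t_0>t_*$, and they grow exponentially along a subsequence if $t_0<t_*$.*

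(ii) *If the method converges geometrically for one function $f$ of Stieltjes type, then it does so for every function holomorphic in $\mathbb C\setminus(-\infty,-t_0]$, with a factor that is no larger.*

*Proof.* (i) For $0\le s<t$ put $q(s,t)=\max_{\theta\in K}|\theta+s|/|\theta+t|<1$. By (2.1), $R(t)\le q(s,t)^mR(s)$. Also $q(0,t)\to0$ as $t\to\infty$. Hence $t_*=\inf\{t\ge0:R(t)<1\}$ is finite, $R<1$ on $(t_*,\infty)$, and $R>1$ on $[0,t_*)$. Now apply (5.9).

(ii) Let $g$ be holomorphic in the slit plane and let $0<\varepsilon<\delta$. Let $\Gamma$ bound the set of points in a large disk whose distance from the slit is at least $\varepsilon$. For $z\in\Gamma$ and $\theta\in K$ we have $|\theta-z|\ge(1-\varepsilon/\delta)|\theta+t_0|$. Hermite's formula gives

$$g(A)b-g^{(k)}=\frac1{2\pi i}\int_\Gamma g(z)\frac{P_k(-t_0)}{P_k(z)}(zI-A)^{-1}dz\;r^{(k)}(t_0).$$

So the factor for $g$ is at most $(1-\varepsilon/\delta)^{-m}R(t_0)$. Let $\varepsilon\to0$ and use (5.9) for $f$. ∎

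For the harmonic method, $t_*=0$ by [10, Theorem 6.5]. In that case Theorem 5.3 says that no function of Stieltjes type with $t_0=0$ has a better convergence factor than restarted GMRES for $Ax=b$.

## 6. Exact cycles in a divergent iteration

The lower bound (5.8) involves a window of $\varepsilon k$ cycles, whereas Theorem 4.2 applies to each cycle. We now show that for complex data no prescribed window length $o(k)$ would suffice, even for positive measures.

We use the standard method for the matrix (1.4) with

$$\operatorname{Re}\xi>\cos(\pi/n),\qquad\operatorname{Im}\xi\ne0,\qquad|\xi|<1. \tag{6.1}$$

This matrix is normal and positive real. For $t_0=0$ we have $\eta_N(t)=(\xi/(\xi+t))^N$. For a real measure $\nu$ on $[0,1]$ let $\|\nu\|$ be its total variation, and put

$$T\nu=\Big(\int t^j\eta_N(t)\,d\nu(t)\Big)_{j=0}^d\in\mathbb C^{d+1}.$$

Then $\|T\nu\|_\infty\le\int|\eta_N|\,d|\nu|$.

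**Lemma 6.1.** *Let $N\to\infty$ and $d=o(N)$. For large $N$ there are a finite set $X\subset(0,1]$ with $\max X\to0$ and a number $B=e^{o(N)}$ with the following properties.*

(i) *There is a measure $\lambda$ on $X$, with mass at least $2$ at each point, such that $T\lambda=0$ and $\|\lambda\|\le B$.*

(ii) *There is a real-linear map $Y$ from $\mathbb C^{d+1}$ to the real measures on $X$ such that $TYc=c$ and $\|Yc\|\le B\|c\|_\infty$.*

*Proof.* The function $\varphi(t)=|\arg(\xi/(\xi+t))|$ vanishes at $0$, and its derivative on $[0,1]$ lies between two positive constants. Let $X$ consist of the points where $N\varphi(t)=l\pi/2$, for $l=1,\dots,2d+4$. These points are at least $c/N$ apart, and $\max X=O((d+1)/N)$. Hence $e^{-o(N)}\le|\eta_N|\le1$ on $X$.

At the points with even $l$, the values of $\eta_N$ are real and alternate in sign. At those with odd $l$, they are purely imaginary and alternate in sign. Let $x_0<\dots<x_{d+1}$ be either of these two families, and put $w_j=\prod_{l\ne j}(x_j-x_l)$. The $w_j$ alternate in sign as well, and

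$$1\ge|w_j|\ge(c/N)^{d+1}j!\,(d+1-j)!\ge\Big(\frac{c(d+1)}{2eN}\Big)^{d+1}=e^{-o(N)}.$$

We have $\sum_jp(x_j)/w_j=0$ whenever $\deg p\le d$. Placing the mass $2/|w_j\eta_N(x_j)|$ at $x_j$, in both families, proves (i).

For (ii), produce $\operatorname{Re}c$ with the even family and $\operatorname{Im}c$ with the odd family, setting the moment of order $d+1$ to zero. Each task is a real Vandermonde system for the masses multiplied by $\pm|\eta_N(x_j)|$. The inverse of the Vandermonde matrix consists of the coefficients of the Lagrange polynomials. For the $j$th polynomial, their moduli sum to at most $2^{d+1}/|w_j|=e^{o(N)}$. ∎

**Theorem 6.2.** *Let $A$ and $b$ be given by (1.4) and (6.1), and let $h:\mathbb N\to\mathbb N$ satisfy $h(k)/k\to0$. There is a Stieltjes function $f$ with $t_0=0$ such that the standard method with restart length $m$ satisfies, for infinitely many $k$,*

$$f^{(l)}=f(A)b\qquad\text{for all }l\text{ with }k-h(k)\le l\le k, \tag{6.2}$$

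*although $\limsup_{k}\|f(A)b-f^{(k)}\|^{1/k}=|\xi|^{-m}>1$.*

*Proof.* We take $d\mu(t)=|\det(A+tI)|^2\,d\nu(t)$ with a finite positive measure $\nu$ on $[0,1]$. For real $t$, the matrix $|\det(A+tI)|^2(A+tI)^{-1}$ is a polynomial in $t$ of degree $2n-1$. Also $\eta_{lm}/\eta_{km}$ is a polynomial of degree $(k-l)m$. By (2.3), condition (6.2) therefore holds if $T\nu=0$ for $N=km$ and $d=mh(k)+2n-1$.

We choose $k_1<k_2<\cdots$ inductively. Denote the corresponding objects of Lemma 6.1 by $N_j$, $T_j$, $X_j$, $B_j$, $\lambda_j$ and $Y_j$. Let $q_1=1/2$. For $j>1$ let $q_j<1$ be the maximum of $|\xi/(\xi+t)|$ on $X_1\cup\dots\cup X_{j-1}$. Put $\varepsilon_j=q_j^{N_j}$. Since $B_j=e^{o(N_j)}$, we can take $k_j$ so large that

$$2B_j^2\varepsilon_j\le2^{-j}\min(1,\varepsilon_1,\dots,\varepsilon_{j-1}). \tag{6.3}$$

Let $\mathcal C$ be the set of sequences $y=(y_j)$ in which $y_j$ is a real measure on $X_j$ with $\|y_j\|\le B_j\varepsilon_j$. It is convex, and compact in the product topology. For $y\in\mathcal C$ put

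$$\nu_j=B_j\varepsilon_j\lambda_j+y_j.$$

This measure has positive mass at every point of $X_j$, and $\|\nu_j\|\le2B_j^2\varepsilon_j$. On $X_l$ we have $|\eta_{N_j}|\le\varepsilon_j$ if $l<j$, and $|\eta_{N_j}|\le1$ if $l>j$. In both cases (6.3) gives $\|T_j\nu_l\|_\infty\le2^{-l}\varepsilon_j$. Hence

$$\Phi(y)_j=-Y_j\sum_{l\ne j}T_j\nu_l$$

defines a map of $\mathcal C$ into itself. It is continuous because the series converge uniformly on $\mathcal C$. By the Schauder–Tychonoff theorem it has a fixed point.

At the fixed point, $\nu=\sum_j\nu_j$ is a finite positive measure with $T_j\nu=0$ for every $j$. Since $\max X_j\to0$, we have $t_0=0$. The last assertion follows from Theorem 5.3 and $\|r^{(k)}(0)\|=|\xi|^{-km}$. ∎

## 7. Asymptotically exact error bounds and examples

The measure just constructed is very irregular near $t_0$. Under a mild regularity condition, the error for $f(A)b$ is asymptotically a known scalar multiple of the error for the linear system. Define

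$$D_N=\int\frac{t-t_0}{t+\delta}\,|\eta_N(t)|\,d\mu(t),\qquad\sigma_N=\sum_{j=1}^N\frac1{\theta_j+t_0},\qquad U(x)=\mu([t_0,t_0+x]).$$

**Theorem 7.1.** *Let $A$ be positive real, $f$ a Stieltjes function and $N=km$. For both methods,*

$$\big\|(A+t_0I)(f(A)b-f^{(k)})-M_N\,r^{(k)}(t_0)\big\|\le D_N\,\|r^{(k)}(t_0)\|. \tag{7.1}$$

(i) *For real or Hermitian data, $D_N/M_N\to0$ as $k\to\infty$.*

(ii) *For arbitrary data, suppose that there is $\beta\ge0$ such that $U(xy)/U(y)\to x^\beta$ as $y\downarrow0$, for every $x>0$. Then $D_N/|M_N|=O(1/N)$ and*

$$M_N=\Gamma(1+\beta)\,U(1/N)\,(N/\sigma_N)^\beta\,(1+o(1)). \tag{7.2}$$

*Proof.* Inequality (7.1) follows from (2.3) and the identity

$$(A+t_0I)(A+tI)^{-1}=I-(t-t_0)(A+tI)^{-1}.$$

For the rest of the proof, translate so that $t_0=0$.

(i) Here $\eta_N$ is positive and decreasing. Fix $x>0$. The range $t\le2x$ contributes at most $2xM_N/\delta$ to $D_N$. Since $M_N\ge\eta_N(x)U(x)$, the range $t>2x$ contributes at most

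$$\frac{M_N}{U(x)}\int_{t>2x}\frac{\eta_N(t)}{\eta_N(x)}\,d\mu(t).$$

This integral tends to zero, by (2.2) with $x$ in place of $t_0$. Now let $x\to0$.

(ii) Let $\mu_N$ be the measure with distribution function $U(x/N)/U(1/N)$. On bounded intervals it converges weakly to the measure with distribution function $x^\beta$, which for $\beta=0$ is the unit mass at $0$. Moreover, $\eta_N(x/N)-e^{-x\sigma_N/N}\to0$ locally uniformly, and $\sigma_N/N$ stays in a compact subset of the right half-plane.

To control the tails, choose $x_0>0$ such that $U(2y)\le2^{\beta+1}U(y)$ for $y\le x_0$. Then

$$\mu_N([0,x])\le(2x)^{\beta+1}\quad(1\le x\le x_0N),\qquad U(1/N)\ge cN^{-\beta-1}.$$

Fix $p>\beta+2$. For $N\ge p$, (2.2) gives $|\eta_N(x/N)|\le(1+\rho x/p)^{-p}$. So the range $x_1<x\le x_0N$, where $x_1\ge1$, contributes $O(x_1^{\beta+2-p})$ to

$$\int(1+x)\,|\eta_N(x/N)|\,d\mu_N(x),$$

uniformly in $N$. By (2.2), the contribution of $x>x_0N$ is exponentially small. It follows that $D_N=O(U(1/N)/N)$ and

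$$\frac{M_N}{U(1/N)}=\int e^{-x\sigma_N/N}\,d(x^\beta)+o(1)=\Gamma(1+\beta)(N/\sigma_N)^\beta+o(1).$$

The main term is bounded away from zero, which proves both claims. ∎

By (7.1), the norm $\|(A+t_0I)(f(A)b-f^{(k)})\|$ lies between the two numbers $(|M_N|\pm D_N)\|r^{(k)}(t_0)\|$. They can be computed from the nodes, the residual norm and a positive lower bound for $\delta$, without further products with $A$. In cases (i) and (ii) their ratio tends to $1$.

For $f(z)=z^{-\alpha}$ with $0<\alpha<1$ we have $\beta=1-\alpha$, and (7.2) gives, for every positive real $A$,

$$\|A(A^{-\alpha}b-f^{(k)})\|\sim\frac{|\sigma_{km}|^{\alpha-1}}{\Gamma(\alpha)}\,\|r^{(k)}(0)\|. \tag{7.3}$$

For $f(z)=\log(1+z)/z$ we have $t_0=\beta=1$ and $M_N\sim1/\sigma_N$. We end with two cases of the standard method in which the nodes are known explicitly.

**Example 7.2.** For the matrix (1.4) with $\operatorname{Re}\xi>\cos(\pi/n)$, formula (7.3) reads

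$$\|A(A^{-1/2}b-f^{(k)})\|\sim\Big(\frac{|\xi|}{\pi km}\Big)^{1/2}|\xi|^{-km}.$$

For $n=21$ and $\xi=0.995$ this gives the rate of the divergence observed in [10, Figure 7.2]. For $\xi=1$, the matrix of [10, Example 1.1], restarted FOM does not converge, but the approximations to $A^{-1/2}b$ converge like $k^{-1/2}$. By Theorem 7.1(i), the method converges for this matrix precisely for those Stieltjes functions with $\mu(\{0\})=0$. Thus both outcomes occur in the borderline case $t_0=t_*$ of Corollary 5.4.

**Example 7.3.** Let $0<\lambda_{\min}<\lambda_{\max}$, and let $C_m$ be the Chebyshev polynomial of degree $m$ for $[\lambda_{\min},\lambda_{\max}]$. Let $A$ be the diagonal matrix of its $m+1$ extreme points in increasing order, and let $b=(2^{-1/2},1,\dots,1,2^{-1/2})^T$. By discrete orthogonality, the Ritz values of the first cycle are the zeros of $C_m$. Since $C_m(A)$ only changes the signs of components, every later cycle has the same Ritz values. Hence

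$$\|r^{(k)}(t)\|=|C_m(-t)|^{-k}\|b\|.$$

By Theorem 5.3, the factor $1/|C_m(-t_0)|$ in the bound of [10, Theorem 4.3] is attained for every restart length and every Stieltjes function. For $z^{-\alpha}$, formula (7.3) shows that in this example the bound exceeds the error by a factor of exact order $k^{1-\alpha}$.
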